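# Minimax Optimal Robust Reinforcement Learning for All Symmetric Norms, from Samples and Their Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider robust discounted Markov decision processes with $S$ states, $A$ actions and effective horizon $H$, whose uncertainty sets are balls of a symmetric norm, such as an $L_p$ norm. For total variation, the sample complexity is known to be linear in $SA$. We show that a simulator returning only next states cannot achieve this unless the norm is close to total variation. We then show that the obstruction disappears, for every symmetric norm, if the simulator also reports the probability of the transition it has sampled. In this model we determine the minimax sample complexity of finding an $\epsilon$-optimal policy for $sa$-rectangular sets with radii at most $\beta$:
$$\tilde\Theta\left(SA\,\min\left\{\frac{H^3+\sigma H^4}{\epsilon^2},\ \frac{\sqrt S\,H^2}{\epsilon}\right\}\right),\qquad \sigma=\min\left\{1,\frac{\beta S}{\|1_S\|}\right\}.$$
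This holds for every norm in the class, every $\beta$, and every $\epsilon$ up to a constant multiple of $H$. The norm enters only through $\sigma$. The upper bound is attained by any accurate planner applied to a reweighted empirical model, and it also covers $s$-rectangular sets. The lower bound allows adaptive sampling. Without symmetry, $\Omega(S^2A)$ samples can be necessary even when probabilities are reported.

## 1 Introduction

A robust Markov decision process (RMDP) evaluates a policy against the worst transition kernel in an uncertainty set around a nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). Dynamic programming applies when this set is a product over state-action pairs or over states (Wiesemann et al., 2013). These two cases are called $sa$-rectangular and $s$-rectangular.

An ordinary MDP can be solved to accuracy $\epsilon$ from $\tilde O(SAH^3/\epsilon^2)$ simulated transitions, although its kernel has $S^2A$ entries. Clavier, Le Pennec and Geist (2024a) asked whether model-based planning retains this efficiency for $L_p$-balls. With $1/p+1/q=1$, they put forward the rate $SAH^4/\epsilon^2$ for all radii and the rate $SAH^3/\epsilon^2$ for radii $\beta\lesssim1/(HS^{1/q})$. They left open the optimal rate for larger radii and the extension to other sets.

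For $p>1$ there is a basic obstacle. The uniform distribution on $k$ states has $L_2$ norm $k^{-1/2}$. Its empirical version from $N\ll k$ samples has norm about $N^{-1/2}$. An adversary can therefore afford to remove all of the true distribution while it can remove almost none of the empirical one. The price of moving mass depends on how finely the mass is divided, and samples do not show this until they begin to repeat.

Many simulators can supply the missing information. A tabular simulator, a Bayesian network or an autoregressive model computes the probability of each next state in the course of generating it. This leads to our question.

*What is the sample complexity of robust reinforcement learning when each simulated transition comes with its probability?*

Our **first contribution** is a model-based method for all symmetric norms (Theorem 4.1). The class includes every $L_p$ norm with $1\le p\le\infty$, Orlicz and Lorentz norms, and the norms whose balls are intersections of these. The method lets each sampled successor stand for the right number of unsampled ones. It attains the rate in the abstract for both kinds of rectangularity. A variant needs only approximate probabilities.

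Our **second contribution** is a matching $sa$-rectangular lower bound for each symmetric norm separately (Theorem 5.1). For $L_p$-balls, $\sigma=\min\{1,\beta S^{1/q}\}$. Thus both rates proposed by Clavier et al. (2024a) hold in this model, and their threshold on the radius is sharp for large state spaces.

Our **third contribution** is that both hypotheses are needed (Theorem 5.2). Without the probabilities, a rate linear in $S$ fails for every symmetric norm that is not within polylogarithmic distortion of $L_1$. Without symmetry, it can fail even when probabilities are reported.

## 2 Related Work

For ordinary MDPs, Azar et al. (2013) identified the rate $SAH^3/\epsilon^2$ using a total variance argument. Agarwal et al. (2020) introduced absorbing MDPs to separate an empirical value function from the samples at one state. Li et al. (2020) reached the whole range $\epsilon\le H$. We use the absorbing construction and a form of the total variance argument.

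The first robust bounds were quadratic in $S$ (Yang et al., 2022; Panaganti and Kalathil, 2022). Shi et al. (2023) settled total variation with a radius common to all pairs. Yang et al. (2026) treated total variation with varying radii under the average-reward criterion. They found a term linear in the bias span and a term proportional to the radius times the squared span. Our expression $H^3+\sigma H^4$ is the discounted counterpart of that shape.

For $p>1$, the proof of the $H^4$ bound of Clavier et al. (2024a) contains an error term of order $(p-1)S^{2/q}H^2/N$, where $N$ is the number of samples per pair. They discard it for small $\epsilon$. The refined bounds of Clavier et al. (2024b) also have a lower-order term that is superlinear in $S$. Theorem 5.2 shows that some such term is unavoidable with their simulator. Planning algorithms for a known kernel (Kumar et al., 2022; Ho et al., 2026) read all of its entries.

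**Table 1.** Total sample complexity, up to logarithms and, in the second and third rows, factors depending on $p$.

| Source | Sets | Simulator returns | Bound |
|---|---|---|---|
| Shi et al. (2023) | $L_1$, common radius | state | $\Theta(SAH^2\min\{H,1/\beta\}/\epsilon^2)$ for small $\epsilon$ |
| Clavier et al. (2024a), all terms kept | $L_p$ | state | $O(SAH^4/\epsilon^2+S^{1+2/q}AH^2/\epsilon)$ |
| Theorem 5.2(a) | $L_p$, $p>1$, $\sigma\ge1/(8H)$ | state | $\Omega(S^{3/2}AH)$ |
| Theorems 4.1 and 5.1 | any symmetric norm | state and probability | $\Theta(SA\min\{(H^3+\sigma H^4)/\epsilon^2,\sqrt SH^2/\epsilon\})$ |

Access to probabilities is an established model in distribution testing, where it makes quantities such as entropy much cheaper to estimate (Batu et al., 2005; Canonne and Rubinfeld, 2014). Our oracle is the probability-revealing sample of Onak and Sun (2018). Inverse-probability weights go back to Hansen and Hurwitz (1943). Describing a symmetric norm by the sizes of level sets is familiar from streaming algorithms (Błasiok et al., 2017). The new step here is to build one empirical uncertainty set that approximates the adversary's entire optimization problem, with an error fine enough to give the optimal dependence on $H$.

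## 3 Preliminaries

The letters $C$ and $c$ denote positive absolute constants whose values may change. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(SAH/(\epsilon\delta))$, where $\delta$ is the failure probability. Distributions are row vectors. The product $x\circ y$ and the square $V^2$ are taken entrywise.

### 3.1 Robust Markov Decision Process

Rewards $r(s,a)\in[0,1]$ are known. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The unknown nominal kernel has rows $P_{s,a}$.

A norm on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. At state $s$ the adversary chooses probability vectors $(Q_a)_a$ from a set $\mathcal U_s$ of one of two forms.

- **$sa$-rectangular** ($d=S$): $\|Q_a-P_{s,a}\|\le\beta_{s,a}$ for each $a$.
- **$s$-rectangular** ($d=SA$): $\|(Q_a-P_{s,a})_a\|\le\beta_s$.

As in Clavier et al. (2024a) and Yang et al. (2026), the radii may vary. They are known and lie in $[0,\beta]$. Let $\phi(n)$ be the norm of a vector with $n$ ones and all other entries zero, and put
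$$\sigma=\min\{1,\beta S/\phi(S)\}.$$
The adversary can move at most mass $\sigma$ in any row (Lemma A.2).

For a stationary, possibly randomized policy $\pi$, define
$$\mathcal T^\pi V(s)=\min_{Q\in\mathcal U_s}\sum_a\pi(a|s)\big[r(s,a)+\gamma Q_aV\big].$$
This operator is a monotone $\gamma$-contraction. Its fixed point $V^\pi$ is the worst-case value of $\pi$. The fixed point $V^*$ of $\max_\pi\mathcal T^\pi$ is the value of an optimal policy $\pi^*$.

### 3.2 Weighted Lists

A *list* is a finite family of sizes $x_i\ge0$ with real multiplicities $m_i\ge0$. Its *profile* is
$$h(\tau)=\sum_i m_i(x_i-\tau)_+,\qquad\tau\ge0.$$
Concatenating lists adds their profiles. We identify a vector with the list of its absolute entries, each with multiplicity one.

Fix an extension of the norm to lists that is continuous in the sizes and nondecreasing in the profile. One always exists (Lemma A.1). For $L_p$ we use $(\sum_i m_ix_i^p)^{1/p}$, and for $L_\infty$ the largest size with positive multiplicity.

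### 3.3 Generative Model Framework

A call at $(s,a)$ returns a state $i\sim P_{s,a}$ **and the number $P_{s,a}(i)$**. We make $N$ calls at each pair.

Fix a pair, write $P=P_{s,a}$, and let $n_i$ be the number of times $i$ is returned. Given a threshold $\theta$, call $i$ *heavy* if $P_i>\theta$ and *light* if $0<P_i\le\theta$. Set
$$\tilde m_i=\begin{cases}0&\text{if }n_i=0,\\ 1&\text{if }n_i\ge1\text{ and }i\text{ is heavy},\\ n_i/(NP_i)&\text{if }n_i\ge1\text{ and }i\text{ is light},\end{cases}\qquad Z=\sum_i\tilde m_iP_i,\qquad m=\tilde m/Z.$$
Then $\hat P=m\circ P$ is a probability vector. We regard it as consisting of $m_i$ copies of state $i$, each of mass $P_i$.

**Definition 3.1.** An *$m$-move* is a pair $y,z\in\mathbb R_+^S$ with $y\le P$ and $\sum_i m_iy_i=\sum_i z_i$. This common sum is its *mass*. Its *outcome* is the probability vector $m\circ(P-y)+z$. Its list consists of the sizes $y_i$ with multiplicities $m_i$ and the sizes $z_i$ with multiplicity one.

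The *empirical uncertainty set* $\hat{\mathcal U}_s$ consists of the outcomes of one move per action, subject to the original budget. In the $sa$-rectangular case, the list for action $a$ must have norm at most $\beta_{s,a}$. In the $s$-rectangular case, the concatenation of the lists must have norm at most $\beta_s$. This set is compact, contains $(\hat P_{s,a})_a$, and depends only on observed quantities. It defines $\hat{\mathcal T}^\pi$, $\hat V^\pi$ and $\hat V^*$.

For an $sa$-rectangular $L_p$-ball with $p<\infty$, the construction gives the probability vectors $Q$ satisfying
$$\sum_{i:\hat P_i>0}\Big(\frac{P_i}{\hat P_i}\Big)^{p-1}(\hat P_i-Q_i)_+^p+\sum_i(Q_i-\hat P_i)_+^p\le\beta_{s,a}^p. \tag{1}$$

## 4 Sample Complexity with Symmetric Norms

Let $\delta\in(0,1)$ and $L=\log(18S^3AN/\delta)$.

**Theorem 4.1.** *Consider $sa$- or $s$-rectangular balls of any symmetric norm, and take $\theta=L/N$. With probability at least $1-\delta$, every policy $\hat\pi$ with $\|\hat V^*-\hat V^{\hat\pi}\|_\infty\le\epsilon_{\rm opt}$ satisfies*
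$$\|V^*-V^{\hat\pi}\|_\infty\le C\min\left\{L\sqrt{\frac{H^3+\sigma H^4}{N}},\ \frac{L^2\sqrt S\,H^2}{N}\right\}+2H\epsilon_{\rm opt}.$$
*Hence, for every $\epsilon\in(0,H]$, error $\epsilon+2H\epsilon_{\rm opt}$ is achieved with*
$$N_{\rm total}=\tilde O\left(SA\min\left\{\frac{H^3+\sigma H^4}{\epsilon^2},\frac{\sqrt S\,H^2}{\epsilon}\right\}\right).$$

**Corollary 4.2.** *Suppose that the simulator reports fixed numbers $P'_{s,a}(i)$ that are within a factor $1+\zeta$ of $P_{s,a}(i)$. Use them in place of the probabilities, and treat every sampled state as light. Then the same statement holds with the bound*
$$CL\sqrt{(H^3+\sigma H^4)/N}+3\zeta\sigma H^2+2H\epsilon_{\rm opt}.$$

### 4.1 Discussion

The constants do not depend on the norm. If every state is treated as light, $\hat P$ is the usual empirical distribution, and the only change to model-based planning is the weight in (1). For $p=1$ this weight equals one. This explains why total variation needs no probabilities to reach the $\epsilon^{-2}$ rate.

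The theorem also applies to a known kernel stored in a form that supports sampling. It shows that an RMDP can then be solved after reading a number of entries nearly linear in $SA$.

The planning problem is small as well. Round the iterates of value iteration to a grid of mesh $\epsilon/H^3$. After $\tilde O(H)$ iterations, the greedy policy has $\epsilon_{\rm opt}=O(\epsilon/H)$. In each backup, $z$ can be averaged over states of equal value, since averaging does not increase its profile. For the balls (1), planning thus reduces to $\tilde O(SAH)$ convex programs with $O(N+H^4/\epsilon)$ variables each.

### 4.2 Sketch of Proof

The main step compares one true backup with one empirical backup.

**Lemma 4.3.** *Let $\theta\ge L/N$, $w=\min\{1,S\theta\}$ and $\eta=L/\sqrt N\le c$. Fix a state $s$ and a vector $V\in[0,H]^S$ that is independent of the samples at $s$. With probability at least $1-9AS^2e^{-L}$, all policies $\pi$ satisfy*
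$$|\hat{\mathcal T}^\pi V(s)-\mathcal T^\pi V(s)|\le C\eta\sum_a\pi(a|s)\min\Big\{\sqrt{\operatorname{Var}_{P_{s,a}}(V)+\sigma H^2},\ H\sqrt w\Big\}+CH\eta^2. \tag{2}$$

Whatever the norm, the adversary loses nothing by removing amounts of the form $y_i=\min\{P_i,g(V_i)\}$ with $g$ nondecreasing. The level sets of such a vector are quadrants $\{i:P_i>u,\ V_i\ge v\}$. There are at most $S^2$ nonempty quadrants, and the weights $m_i$ estimate all their cardinalities. Integrating over $u$ shows that $y$ has nearly the same profile in both models. Trimming its largest entries then turns a feasible move in either model into a feasible move in the other.

The absorbing construction extends (2) to $V=\hat V^*$. Finally, the variance term is cancelled by comparing true values with $\hat V^*\pm\lambda(\hat V^*)^2$ for a small $\lambda$. The full proof is in Appendix B.

## 5 Minimax Optimal Sample Complexity

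In this section $S\ge700$ and $A\ge2$. An algorithm may be randomized and may choose its calls adaptively. It returns a stationary, possibly randomized policy. Its *risk* is the supremum of $\mathbb E\|V^*-V^{\hat\pi}\|_\infty$ over $sa$-rectangular instances with radii in $[0,\beta]$.

**Theorem 5.1.** *For every symmetric norm and every $\beta\ge0$, an algorithm making at most $NSA$ probability-revealing calls has risk at least*
$$c\min\left\{H,\ \sqrt{\frac{H^3+\sigma H^4}{N}},\ \frac{\sqrt S\,H^2}{N}\right\}.$$

**Theorem 5.2.**

*(a) Let the norm be symmetric, let $\sigma\ge1/(8H)$, and let the integer $K\in[1,S]$ satisfy $\phi(K)/K\ge8\phi(S)/S$. If calls return only next states, risk at most $cH$ requires $cSAH\sqrt K$ calls.*

*(b) There is a norm invariant under sign changes, and a radius whose ball lies in the $L_1$-ball of radius $1/H$, for which risk at most $cH$ requires $cS^2AH$ probability-revealing calls.*

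### 5.1 Discussion

Theorem 4.1 with $\delta=\epsilon/H$ bounds the risk. Together with Theorem 5.1, it gives the rate in the abstract for all $\epsilon\le cH$. Two regimes stand out.

- If $\epsilon\ge H^2/\sqrt S$, the rate is $SA(H^3+\sigma H^4)/\epsilon^2$. Up to logarithms, robustness costs nothing exactly when $\sigma\lesssim1/H$. At $\sigma=0$ we recover the classical rate, so the reported probabilities give no advantage for ordinary MDPs here.
- If $\epsilon\le H/\sqrt S$, the rate is $S^{3/2}AH^2/\epsilon$ for every radius, including zero.

The instances used for $\beta=0$ are also $s$-rectangular. Hence Theorem 4.1 is optimal for $s$-rectangular sets whenever $\sigma\lesssim1/H$ or $\epsilon\le H/\sqrt S$.

In Theorem 5.2(a), an $L_p$ norm admits $K=\lfloor S/8^q\rfloor$. So for $p>1$, neither rate of Clavier et al. (2024a) can hold with constants independent of $S$ when only next states are observed.

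More generally, let $\kappa=S\phi(1)/\phi(S)$. The norm lies between $(\phi(S)/S)\|\cdot\|_1$ and $\kappa$ times this norm. If $\kappa\ge8$, then $K=\lfloor\kappa/8\rfloor$ is admissible. A bound of $SA\,\mathrm{polylog}(S)$ at fixed $H$ and small fixed $\epsilon$ therefore forces $\kappa\le\mathrm{polylog}(S)$. We have not tried to optimize the exponent of $K$.

### 5.2 Sketch of Proof

All three lower bounds use the same family of instances. Each unrewarded state has one hidden action that leaks slightly more mass to rewarded states, after the adversary has acted, than the other actions do.

For Theorem 5.1, an ordinary action reaches $k$ rewarded states with probability $t$ each. The radius is just large enough to erase these transitions. The hidden action reaches $k+j$ such states, also with probability $t$ each. The reported probabilities are the same in both cases, yet every symmetric norm forces the adversary to leave mass at least $tj/2$. The full proofs are in Appendix C.

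## 6 Conclusion

With next states alone, the sample complexity of a robust MDP depends strongly on the norm. When each sample carries its probability, all symmetric norms have the same $sa$-rectangular minimax rate in terms of the movable mass $\sigma$, and model-based planning attains it.

Our results leave two cases unresolved. We have no matching $s$-rectangular lower bound when both $\sigma\gg1/H$ and $\epsilon\gg H/\sqrt S$. Also, our lower bounds use varying radii. With a common radius the upper bound still holds, but the optimal rate can be smaller, as it is for total variation (Shi et al., 2023).

## A Overview and Useful Inequalities

Appendix B proves the results of Section 4, and Appendix C those of Section 5. We use the following standard facts.

**Ky Fan dominance** (Bhatia, 1997, Chapter IV). Suppose that, for each $j$, the sum of the $j$ largest absolute entries of $x$ is at most the corresponding sum for $x'$. Then $\|x\|\le\|x'\|$ for every symmetric norm. In particular, for any set $I$ of $n$ coordinates,
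$$\|x\|\ge\frac{\phi(n)}{n}\sum_{i\in I}|x_i|. \tag{3}$$

**Bernstein's inequality.** Let $|Y|\le b$. With probability at least $1-2e^{-L}$, the mean of $N$ independent copies of $Y$ is within $\sqrt{2L\,\mathbb EY^2/N}+2bL/N$ of $\mathbb EY$.

**Comparison.** If $\mathcal T^\pi U\ge U-a$ for a scalar $a$, then $V^\pi\ge U-Ha$. If $\mathcal T^\pi U\le U+a$, then $V^\pi\le U+Ha$. Both follow by iterating the operator.

**Lemma A.1.** *Every symmetric norm on $\mathbb R^d$ has an extension as in Section 3.2.*

*Proof.* For a list with profile $h$, put $\Sigma_j=\min_{\tau\ge0}\{j\tau+h(\tau)\}$. This sequence is concave and nondecreasing, with $\Sigma_0=0$. Each $\Sigma_j$ is continuous in the sizes and nondecreasing in $h$. For a vector, it is the sum of the $j$ largest absolute entries. By Ky Fan dominance, $\|(\Sigma_j-\Sigma_{j-1})_{j=1}^d\|$ is an extension. ∎

The extensions given for $L_p$ are also monotone in $h$. For $1<p<\infty$ this follows from $\sum_i m_ix_i^p=p(p-1)\int_0^\infty h(\tau)\tau^{p-2}d\tau$. For $p=1$ the extension is $h(0)$, and for $p=\infty$ it is the first zero of $h$.

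**Lemma A.2.** *With $m\equiv1$, the construction of Section 3.3 gives $\mathcal U_s$. In both the true and the empirical model, every move allowed by the budget has mass at most $\sigma$.*

*Proof.* A row $Q$ is the outcome of $y=(P-Q)_+$ and $z=(Q-P)_+$, and this move has the profile of $Q-P$. Conversely, any $1$-move has $Q-P=z-y$, and
$$(|z_i-y_i|-\tau)_+\le(y_i-\tau)_++(z_i-\tau)_+.$$
This proves the first claim.

For an allowed move, monotonicity of the extension gives $\|z\|\le\beta$. By (3), its mass is at most $\beta S/\phi(S)$. Its mass is also at most $\sum_i m_iP_i=1$. ∎

## B An Upper Bound for Symmetric Norms

In Sections B.1–B.3, fix a row $P$ and a vector $V\in[0,H]^S$, and assume the conditions of Lemma 4.3. Call $y$ a *staircase* if $y_i=\min\{P_i,g(V_i)\}$ for all $i$, for some nonnegative nondecreasing function $g$.

### B.1 A normal form for the adversary

**Lemma B.1.** *For any multiplicities $m$ and any $m$-move $(y^0,z)$, there is an $m$-move $(y,z)$ such that $y$ is a staircase, its profile is no larger, and the expectation of $V$ under its outcome is no larger.*

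*Proof.* Consider the vectors $0\le y\le P$ such that

- $\sum_i m_iy_i=\sum_i m_iy_i^0$,
- $\sum_i m_iy_iV_i\ge\sum_i m_iy_i^0V_i$,
- the profile of $y$ with multiplicities $m$ is at most that of $y^0$.

This set is compact and nonempty. Choose $y$ in it minimizing $\sum_i m_iy_i^2$.

Suppose that $m_i,m_j>0$, $V_i\ge V_j$ and $y_i<\min\{y_j,P_i\}$. Raise $y_i$ by $a/m_i$ and lower $y_j$ by $a/m_j$, for a small $a>0$. This preserves the mass and does not decrease $\sum_\ell m_\ell y_\ell V_\ell$. It does not increase $\sum_\ell m_\ell f(y_\ell)$ for any convex $f$, and it strictly decreases this sum for $f(x)=x^2$. This contradicts the choice of $y$.

Put $g(v)=\max\{y_j:m_j>0,\ V_j\le v\}$, with $\max\emptyset=0$. If $m_i>0$, then $y_i\le g(V_i)$, and we have just shown that strict inequality forces $y_i=P_i$. So $y_i=\min\{P_i,g(V_i)\}$. Coordinates with $m_i=0$ can be reset to this value without effect. ∎

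### B.2 Concentration for staircases

Now let $m$ be the empirical multiplicities, and write $m(R)=\sum_{i\in R}m_i$. For a staircase $y$, put
$$R_u=\{i:y_i>u\},\qquad E(y)=\int_0^\infty\big|m(R_u)-|R_u|\big|\,du.$$
The profiles of $y$ with multiplicities $m$ and $1$ are $\int_\tau^\infty m(R_u)du$ and $\int_\tau^\infty|R_u|du$. They therefore differ by at most $E(y)$ at every $\tau$.

**Lemma B.2.** *With probability at least $1-9S^2e^{-L}$,*
$$|(\hat P-P)V|\le C\eta\min\{\sqrt{\operatorname{Var}_P(V)},H\sqrt w\}+CH\eta^2, \tag{4}$$
*and every staircase with $\min\{\sum_i y_i,\sum_i m_iy_i\}\le\sigma$ satisfies*
$$E(y)\le\Gamma:=C\big(\eta\sqrt{\min\{\sigma,w\}}+\eta^2\big). \tag{5}$$

*Proof.* All heavy states are sampled, except with probability at most $Se^{-L}$. The light states have total mass at most $w$.

For a vector $f$, put $X(f)=\sum_{i\text{ light}}(\tilde m_i-1)f_i$. This is the centered sample mean of $f_i1\{i\text{ light}\}/P_i$. Hence, with probability at least $1-2e^{-L}$,
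$$|X(f)|\le\sqrt{\frac{2L}N\sum_{i\text{ light}}\frac{f_i^2}{P_i}}+\frac{2L}N\max_{i\text{ light}}\frac{|f_i|}{P_i}. \tag{6}$$
Let $u_0=1/(SN)$. Apply (6) to the vectors $P$, $P\circ(V-PV)$ and $\min\{P,u_0\}$. Apply it also to the indicators of the at most $S^2$ nonempty quadrants $\{i:P_i>u,\ V_i\ge v\}$ with $u>0$. The total failure probability is at most $9S^2e^{-L}$.

The first application gives
$$|Z-1|=|X(P)|\le C(\eta\sqrt w+\eta^2)\le1/2.$$
Since $(\hat P-P)V=X(P\circ(V-PV))/Z$, the second gives (4).

Let $y$ be a staircase, and put $\mu=\sum_i y_i\le1$. Then
$$\big|m(R_u)-|R_u|\big|\le2|X(1_{R_u})|+2|Z-1|\,|R_u|.$$
The last term integrates to $2\mu|Z-1|\le C(\eta\sqrt{\min\{\mu,w\}}+\eta^2)$.

The set $R_u$ is a quadrant on which $P_i>u$. If it contains $\ell_u$ light states, (6) gives
$$|X(1_{R_u})|\le\sqrt{\frac{2L\ell_u}{Nu}}+\frac{2L}{Nu}.$$
We have $\int_0^\infty\ell_u\,du=\sum_{i\text{ light}}y_i\le\min\{\mu,w\}$ and $\int_{u_0}^1du/u\le L$. By Cauchy–Schwarz,
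$$\int_{u_0}^1|X(1_{R_u})|\,du\le\eta\sqrt{2\min\{\mu,w\}}+2\eta^2.$$
For $u\ge1$ the set $R_u$ is empty. For small $u$, the third application of (6) gives
$$\int_0^{u_0}|X(1_{R_u})|\,du\le\sum_{i\text{ light}}(\tilde m_i+1)\min\{P_i,u_0\}\le CL/N.$$
Altogether, $E(y)\le C(\eta\sqrt{\min\{\mu,w\}}+\eta^2)$.

This proves (5) when $\mu\le\sigma$. If instead $\sum_i m_iy_i\le\sigma$, then $\mu\le\sigma+C(\eta\sqrt\mu+\eta^2)$. Hence $\mu\le2\sigma+C\eta^2$, and (5) follows again. ∎

### B.3 Proof of Lemma 4.3

Work on the event of Lemma B.2. Let $(m^0,m^1)$ be either $(1,m)$ or $(m,1)$. We claim that for each $m^0$-move of mass at most $\sigma$, with outcome $Q$, there is an $m^1$-move of no larger profile whose outcome $Q'$ satisfies
$$Q'V\le QV+|(\hat P-P)V|+2H\Gamma. \tag{7}$$

By Lemma B.1 we may assume that the given move is $(y,z)$ with $y$ a staircase. Let $h^0,h^1$ be the profiles of $y$ with multiplicities $m^0,m^1$. By (5), $h^1\le h^0+\Gamma$.

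Choose $\tau_0$ with $h^1(\tau_0)=\min\{\Gamma,h^1(0)\}$, and let $y'=\min\{y,\tau_0\}$. With multiplicities $m^1$, the profile of $y'$ is $(h^1-\Gamma)_+\le h^0$. In particular, $\sum_i m_i^1y_i'\le\sum_i z_i$. Scale $z$ down to a vector $z'$ of this smaller mass. Then $(y',z')$ is an $m^1$-move of no larger profile, and
$$Q'V-QV=\sum_i(m_i^1-m_i^0)P_iV_i+\sum_i(m_i^0-m_i^1)y_iV_i+\sum_i m_i^1(y_i-y_i')V_i+(z'-z)V.$$
The first term is at most $|(\hat P-P)V|$. The third is at most $H\Gamma$, and the fourth is nonpositive.

For the second term, write $V_i=\int_0^H1\{V_i>v\}dv$. Each vector $y\circ1\{V>v\}$ is a staircase of no larger mass, so (5) bounds this term by $H\Gamma$. This proves (7).

Take a union bound over the actions at $s$, and apply (7) to each of them. Profiles do not increase, so either kind of rectangular budget is preserved. Using both directions of (7) and Lemma A.2,
$$|\hat{\mathcal T}^\pi V(s)-\mathcal T^\pi V(s)|\le\sum_a\pi(a|s)\,|(\hat P_{s,a}-P_{s,a})V|+2H\Gamma.$$
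Substituting (4) and (5) gives (2). ∎

### B.4 Absorbing states

**Lemma B.3.** *If $\theta\ge L/N$ and $\eta\le c$, then with probability at least $1-\delta$, inequality (2) holds for $V=\hat V^*$, all states and all policies.*

*Proof.* We follow Agarwal et al. (2020). For $u\in[0,H]$, consider the operator that equals the constant $u$ at $s$ and equals $\max_\pi\hat{\mathcal T}^\pi$ elsewhere. Its fixed point $V_{s,u}\in[0,H]^S$ is independent of the samples at $s$. Contraction gives $\|V_{s,u}-V_{s,u'}\|_\infty\le|u-u'|$. Uniqueness of the fixed point gives $V_{s,\hat V^*(s)}=\hat V^*$.

Apply Lemma 4.3 to $V_{s,u}$ for all $s$ and all $u\in\{0,H/N,\dots,H\}$. The failure probability is at most $9AS^3(N+1)e^{-L}\le\delta$. For each $s$, one of these vectors is within $H/N\le H\eta^2$ of $\hat V^*$. Both sides of (2) are $C$-Lipschitz in $V$ for the supremum norm, so (2) extends to $\hat V^*$ with a larger constant. ∎

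### B.5 Proof of Theorem 4.1

If $\eta^2>c/H$, the claimed bound exceeds $H$ for a suitable $C$. So assume $\eta^2\le c/H$, and work on the event of Lemma B.3. Write $V=\hat V^*$. By optimality and monotonicity,
$$\hat{\mathcal T}^{\pi^*}V\le V,\qquad\hat{\mathcal T}^{\hat\pi}V\ge\hat V^{\hat\pi}\ge V-\epsilon_{\rm opt}. \tag{8}$$

**The bound of order $1/N$.** Since $w\le SL/N$, the right side of (2) is at most $a=CL^2H\sqrt S/N$. By (8) and comparison, $V^*\le V+Ha$ and $V^{\hat\pi}\ge V-H(a+\epsilon_{\rm opt})$. This is the second bound in the theorem.

**The bound of order $1/\sqrt N$.** Put
$$\bar\sigma=\sigma+\frac1H,\qquad\lambda=\frac{\eta}{H\sqrt{\bar\sigma}}\le\frac1{2H},\qquad b=\lambda\bar\sigma H^2=\frac{\eta^2}\lambda.$$
Then $H\eta^2\le b$. Let $W^\pi(s)=\sum_a\pi(a|s)\operatorname{Var}_{P_{s,a}}(V)$. By the arithmetic-geometric mean inequality, (2) implies
$$|\hat{\mathcal T}^\pi V-\mathcal T^\pi V|\le\tfrac12\gamma\lambda W^\pi+Cb. \tag{9}$$

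Fix $s$, $\pi$ and $(Q_a)_a\in\mathcal U_s$. Put
$$\bar Q=\sum_a\pi(a|s)Q_a,\qquad\bar r=\sum_a\pi(a|s)r(s,a),\qquad x=\bar r+\gamma\bar QV-V(s).$$
Each $Q_a$ is within total variation $\sigma$ of $P_{s,a}$, so
$$\operatorname{Var}_{P_{s,a}}(V)\le P_{s,a}(V-Q_aV)^2\le\operatorname{Var}_{Q_a}(V)+\sigma H^2.$$
The variance is concave in the distribution, so $\operatorname{Var}_{\bar Q}(V)\ge W^\pi(s)-\sigma H^2$. Moreover,
$$\gamma(\bar QV)^2\ge(\gamma\bar QV)^2\ge V(s)^2+2V(s)(x-\bar r).$$
Combining these inequalities and using $V(s)\bar r\le H$ gives
$$\lambda\big(\gamma\bar QV^2-V(s)^2\big)\ge2\lambda V(s)x+\gamma\lambda W^\pi(s)-2b. \tag{10}$$
Note that $0\le2\lambda V(s)\le1$.

First take $\pi=\hat\pi$ and $U=V+\lambda V^2$. For every $Q\in\mathcal U_s$, (8) and (9) give $x\ge-\epsilon_{\rm opt}-\frac12\gamma\lambda W^\pi(s)-Cb$. By (10),
$$\bar r+\gamma\bar QU-U(s)\ge(1+2\lambda V(s))x+\gamma\lambda W^\pi(s)-2b\ge-2\epsilon_{\rm opt}-Cb.$$
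Since $U\ge V$, comparison gives $V^{\hat\pi}\ge V-2H\epsilon_{\rm opt}-CHb$.

Next take $\pi=\pi^*$ and $U=V-\lambda V^2$, and let $Q$ attain the minimum in $\mathcal T^{\pi^*}V(s)$. Now (8) and (9) give $x\le\frac12\gamma\lambda W^\pi(s)+Cb$. By (10),
$$\mathcal T^{\pi^*}U(s)-U(s)\le(1-2\lambda V(s))x-\gamma\lambda W^\pi(s)+2b\le Cb.$$
Since $U\le V$, comparison gives $V^*\le V+CHb$. Finally, $Hb=L\sqrt{(H^3+\sigma H^4)/N}$. ∎

### B.6 Proof of Corollary 4.2

Treat all states as light. The exact and approximate empirical models then share $\hat P_i=n_i/N$. On sampled states their multiplicities are $m_i=\hat P_i/P_i$ and $m_i'=\hat P_i/P_i'$.

Given a move $(y,z)$ of the exact model, put
$$y_i'=\frac{P_i'y_i}{(1+\zeta)P_i},\qquad z'=\frac z{1+\zeta}.$$
Then $y_i'\le\min\{y_i,P_i'\}$ and $m_i'y_i'=m_iy_i/(1+\zeta)$, so this is a move of the approximate model. Its profile is no larger, because $m_i(y_i-\tau)_+=m_iy_i(1-\tau/y_i)_+$ when $y_i>0$. The outcomes satisfy $Q'-\hat P=(Q-\hat P)/(1+\zeta)$.

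The same argument applies in the other direction. Hence the two empirical operators differ by at most $\zeta\sigma H$ on $[0,H]^S$. Lemma 4.3 therefore holds for the approximate model with $w=1$ and this additional term. Sections B.4 and B.5 apply unchanged. The additional term contributes $2\zeta\sigma H^2$ to the bound on $V-V^{\hat\pi}$ and $\zeta\sigma H^2$ to the bound on $V^*-V$. ∎

## C Lower Bounds

### C.1 A common construction

Let $k=2\lfloor S/6\rfloor$, so that $S/4\le k\le S/3$ and $k\ge225$. Choose disjoint sets $D_1,D_2$ of $k/2$ states each. Let $D=D_1\cup D_2$, and let $G$ be the set of remaining states, so $|G|\ge2k$.

States in $G$ are absorbing, with reward one and radius zero. States in $D$ have reward zero and a common radius $\beta'$. The *leak* of a row $P$ is the minimum of $Q(G)$ over probability vectors $Q$ with $\|Q-P\|\le\beta'$.

A norm invariant under sign changes is monotone in the absolute entries. For such a norm, the leak is attained by some $Q$ with
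$$Q\le P\text{ on }G,\qquad Q\ge P\text{ on }D. \tag{11}$$
To see this, start from any minimizer. Keep only its removals from $G$ and its additions to $D$, and scale each down to the net mass transferred.

**Lemma C.1.** *Let the norm be invariant under sign changes. Let $\Lambda_0,\Lambda_1$ be distributions over rows, and suppose that the following hold for some $\rho\in(0,1/2]$ and some integer $n\ge1$.*

1. *Every row spreads mass $1-\rho$ uniformly over $D_1$.*
2. *Every row of $\Lambda_b$ has leak $\xi_b$, where $\xi_0<\xi_1\le1/H$.*
3. *Call a simulator answer informative if its state is outside $D_1$. The laws of the first $n$ informative answers from a row drawn from $\Lambda_0$ and from a row drawn from $\Lambda_1$ are within total variation $1/20$.*

*Then any algorithm making at most $kAn/(800\rho)$ calls has expected error at least $H^2(\xi_1-\xi_0)/128$ on some instance of this form.*

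*Proof.* For each $s\in D$, choose a uniformly random action $a_s$. Draw its row from $\Lambda_1$ and all other rows at $s$ from $\Lambda_0$, all independently.

*Cost of mistakes.* The optimal value equals $H$ on $G$ and a constant $v$ on $D$, where $v=\gamma(v+\xi_1(H-v))$. Thus
$$H-v=\frac1{1-\gamma+\gamma\xi_1}\ge\frac H2.$$
Against a policy $\pi$, let the adversary use rows satisfying (11) that attain the leak. Under this kernel, the one-step loss relative to $V^*$ is zero on $G$. At $s\in D$ it is
$$\gamma(H-v)(\xi_1-\xi_0)(1-\pi(a_s|s)).$$
From any state of $D$, the chain stays in $D$ with probability at least $1-\xi_1$. It moves to each state of $D_1$ with probability at least $1/k$. So, starting in $D$, each state of $D_1$ has discounted occupancy at least $\gamma(H-v)/k$. It follows that
$$\|V^*-V^\pi\|_\infty\ge\frac{H^2(\xi_1-\xi_0)}{16k}\sum_{s\in D_1}(1-\pi(a_s|s)). \tag{12}$$

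*Frequency of mistakes.* Let $I_s$ be the number of informative answers received at $s$, and put $M=An/20$. Since $\mathbb E\sum_{s\in D_1}I_s\le kAn/800$, the average of $\Pr(I_s>M)$ over $D_1$ is at most $1/20$.

Fix $s\in D_1$, and stop the algorithm if $I_s$ is about to exceed $M$. Compare this with the null experiment in which every row at $s$ is drawn from $\Lambda_0$. In the null experiment, the stopped run is independent of $a_s$. It receives more than $n$ informative answers from at most $A/20$ actions. So it does so from $a_s$ with probability at most $1/20$.

Couple the two experiments so that they share all randomness except the informative answers of $(s,a_s)$. By assumption 3, the first $n$ of these can be made to agree with probability at least $19/20$. The stopped runs then coincide with probability at least $9/10$. Therefore
$$\mathbb E\,\hat\pi(a_s|s)\le\frac1A+\frac1{10}+\Pr(I_s>M).$$
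The average of the right side over $D_1$ is below $3/4$. Hence the sum in (12) has expectation at least $k/8$, which proves the lemma. ∎

### C.2 Proof of Theorem 5.1

Put $\sigma_0=\max\{\sigma,1/H\}$ and
$$n=\min\{\lceil\sigma_0N\rceil,\lfloor k/4\rfloor\},\qquad j=\Big\lfloor\frac k{30\sqrt n}\Big\rfloor\ge1,\qquad t=\min\Big\{\frac{\sigma_0}S,\frac n{1200SN},\frac1{Hj}\Big\}.$$
For $b\in\{0,1\}$, a row of $\Lambda_b$ puts mass $t$ on each of $k+bj$ uniformly chosen states of $G$. It also puts mass $t$ on each of $k/2-bj$ uniformly chosen states of $D_2$. The remaining mass is uniform on $D_1$. Thus $\rho=3kt/2\le1/2$ and $NSA\le kAn/(800\rho)$.

*Information.* Every informative answer reports the probability $t$. Suppose that $d<n$ distinct states have appeared among these answers, $g$ of them in $G$. Under both priors, the next answer repeats each of these states with probability $2/(3k)$. Given that it is new, it lies in $G$ with probability
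$$p_b=\frac{k+bj-g}{3k/2-d}.$$
Given whether it lies in $G$ or $D_2$, it is uniform among the unseen states of that set under both priors.

Since $d\le k/4$, we have $p_0\in[3/5,4/5]$ and $p_1-p_0\le4j/(5k)$. The conditional Kullback–Leibler divergence of one answer is therefore at most
$$\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{4j^2}{k^2}.$$
By the chain rule and Pinsker's inequality, the total variation between the laws of $n$ answers is at most $\sqrt{2n}\,j/k\le1/20$.

*Leaks when $\sigma<1/H$.* Take $\beta'=0$. Then $\xi_1=(k+j)t\le1/H$ and $\xi_1-\xi_0=tj$.

*Leaks when $\sigma\ge1/H$.* Take $\beta'=t\phi(2k)\le\sigma\phi(S)/S\le\beta$. The adversary can remove $k$ masses of size $t$ from $G$ and add $t$ to each state of $D$. Hence $\xi_0=0$ and $\xi_1\le tj\le1/H$. By symmetry of the norm, all rows of $\Lambda_1$ have the same leak.

Suppose that a perturbation satisfying (11) transfers mass $\mu$ in a row of $\Lambda_1$. Its $k$ largest removals total at least $\mu k/(k+j)$. Apply (3) to these coordinates together with $D$. This gives $\mu(1+k/(k+j))\le2kt$, and consequently
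$$\xi_1\ge(k+j)t-\frac{2kt(k+j)}{2k+j}=tj\,\frac{k+j}{2k+j}\ge\frac{tj}2.$$

*Conclusion.* In both cases Lemma C.1 gives risk at least $H^2tj/256$. Since $j\ge S/(240\sqrt n)$,
$$tj\ge c\min\Big\{\frac{\sigma_0}{\sqrt n},\frac{\sqrt n}N,\frac1H\Big\}.$$
If $\sigma_0N\le1$, then $n=1$ and this minimum equals $1/H$. Otherwise $c\min\{\sigma_0N,S\}\le n\le2\sigma_0N$, and the minimum is at least $c\min\{\sqrt{\sigma_0/N},\sqrt S/N,1/H\}$. Since $2\sigma_0H^4\ge H^3+\sigma H^4$, the theorem follows. ∎

### C.3 Proof of Theorem 5.2

**(a)** This is a birthday argument. Since $\phi(K)\le\phi(S)$, the hypothesis implies $K\le S/8\le k$. Put $t=1/(8HS)$, $\rho=kt$ and $\beta'=t\phi(2k)\le\beta$.

Fix a set $G_0\subset G$ of $k$ states. Under $\Lambda_0$, the mass $\rho$ is uniform on $G_0$. Under $\Lambda_1$, it is uniform on a uniformly random $K$-subset of $G_0$.

As before, $\xi_0=0$, and all rows of $\Lambda_1$ have the same leak. By (3), the mass $\mu$ that can be removed from such a row satisfies $\mu\phi(K)/K\le t\phi(S)$. Thus $\mu\le tS/8\le kt/2$, and $1/(64H)\le\xi_1\le1/H$.

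Take $n=\max\{1,\lfloor\sqrt{K/10}\rfloor\}$. Under either prior, the first $n$ informative answers contain a repetition with probability at most $\binom n2/K\le1/20$. Given no repetition, they form a uniformly random sequence of distinct states of $G_0$. Lemma C.1 now gives risk at least $cH$ for any algorithm making at most $SAHn/100$ calls.

**(b)** We use a code with large dual distance, a standard device in property testing (Ben-Sasson et al., 2005). A Hamming ball of radius $k/10$ in $\{0,1\}^k$ has at most $2^{0.47k}$ points. By the Gilbert–Varshamov bound, there is a linear code of dimension $k/2$ and distance greater than $k/10$. Let $\mathcal C$ be its dual. Then any $n=\lfloor k/10\rfloor$ coordinates of a uniformly random word in any coset of $\mathcal C$ are independent uniform bits.

The same volume bound gives a word $u_*$ at distance $d_*>k/10$ from $\mathcal C$. Identify a set $G_0\subset G$ with $\{1,\dots,k\}\times\{0,1\}$. For a word $u$, let $J(u)=\{(i,u_i):i\le k\}$.

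Define the unit ball as the convex hull of the vectors with entries in $[-1,1]$ that vanish on $G_0\setminus J(u)$ for some $u\in\mathcal C$. Every point of $G_0$ lies in some such $J(u)$, so this defines a norm. It is invariant under sign changes. Put $\beta=\beta'=t=1/(HS)$. The ball of this radius lies in the $L_1$-ball of radius $1/H$.

Under $\Lambda_b$, draw $u$ uniformly from the coset $\mathcal C+bu_*$, and put mass $t$ on each state of $J(u)$. Then $\rho=kt$.

The leak of this row is exactly $t\operatorname{dist}(u,\mathcal C)$. Indeed, the maximum of $-\sum_{i\in J(u)}x_i$ over the unit ball is $k-\operatorname{dist}(u,\mathcal C)$. The adversary attains it by emptying the states shared with a nearest codeword and spreading their mass evenly over $D$. Hence $\xi_0=0$ and $1/(40H)\le\xi_1=td_*\le1/H$.

An informative answer consists of a uniformly random index $i$, the bit $u_i$ and the number $t$. The first $n$ such answers have the same law under both priors. Lemma C.1 gives risk at least $cH$ for any algorithm making at most $SAHn/800$ calls, and $n\ge cS$. ∎
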